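# Reserve Prices for Heterogeneous Objects in Ascending Auctions: Homogenization and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how much revenue is lost when $L$ transaction payments from ascending auctions are used to set reserve prices for a population of heterogeneous objects. For every distribution $\mu$ of the seller's homogenized valuation, I characterize the minimax regret up to constants. It is $o(L^{-1/2})$ if and only if $\mu$ has no atoms, and it reaches its best order, $L^{-2/3}$, if and only if $\mu$ has a density in $\mathcal L^{3/2}$. A single plug-in policy attains these rates without knowing $\mu$, and the optimal reserve price need not be unique.

Homogenization by least squares suffices when log-payments have a Lipschitz density, but it can be suboptimal otherwise. I construct a corrected first stage under which, with continuous covariates, the rates hold without smoothness or shape restrictions on private values. Their distribution may even be discrete or singular.

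## 1. Introduction

Sellers who run ascending auctions rarely offer the same object twice. They therefore need a policy that assigns a reserve price to each object, given its characteristics and the value of keeping it.

Zincenko (2026) provides the natural ingredients. He homogenizes transaction payments by OLS and plugs their empirical distribution into the expected revenue formula. His analysis concerns one object, with covariates normalized to zero and a fixed seller's valuation, and it allows for many optimal reserve prices. This paper asks what happens when the same estimator is used to price *all* objects.

Normalizing the covariates also rescales the seller's valuation. Hence different objects pose different pricing problems, indexed by a homogenized seller's valuation $c\in[0,1]$. If $c$ has distribution $\mu$, I show that the minimax average regret is of order

$$
\mathcal E_L(\mu):=\sup\left\{\int\frac{d\mu(c)}{L\,\ell(c)}\ :\ \ell:[0,1]\to(0,\infty)\text{ is 1-Lipschitz},\ \int_0^1\frac{dc}{\ell(c)^3}\le L\right\}.\tag{1}
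$$

This quantity is of order $L^{-1/2}$ for a point mass and $L^{-2/3}$ for a bounded density. The reason is that maximum revenue is convex in $c$ with total curvature at most one. Distant reserve prices can be nearly tied at a given $c$, but not at many values of $c$.

The main difficulty is the first stage. OLS has an error of order $L^{-1/2}$, which passes directly into regret if revenue has a kink or a jump at the optimum. I show that any feature of the value distribution sharp enough to cause this loss also reveals the error in the slopes. This leads to a corrected estimator, at whose scale of error the distribution of log-payments is almost linear, whatever that distribution may be.

For a fixed seller's valuation, Cesa-Bianchi, Gentile and Mansour (2015) obtain revenue estimates with error of order $L^{-1/2}$ from payments, and Jin, Lu and Xiao (2023) give tight sample complexities when bids are observed. Faster rates have relied on curvature. Huang, Mansour and Roughgarden (2018) obtain $L^{-2/3}$, up to logarithms, for posted prices under a monotone hazard rate, and Coey et al. (2021) use cube-root asymptotics for reserve prices estimated from the two highest bids. The closest result is that of Xie, Zhu and Shishkin (2023). For posted prices with a Lipschitz density and strongly concave revenue, they find minimax rates of $L^{-2/3}$ without covariates and $L^{-1/2}$ with a nonparametric covariate. Here $L^{-2/3}$ is reached with neither condition, from payments alone, and the minimax rate is found for every $\mu$. Marla, Xu and Zhou (2026) study the separate problem of binding historical reserve prices.

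Several ideas are borrowed. That a random linear perturbation isolates an optimum is familiar in optimization (Beier and Vöcking, 2006; Drusvyatskiy, Ioffe and Lewis, 2016). The curvature budget parallels the analysis of monotone density estimation in Birgé (1989), and the localization argument is standard (Massart and Nédélec, 2006). The first stage belongs to the family of distance-from-independence methods (Manski, 1983; Brown and Wegkamp, 2002) and compares square roots of probabilities, as do Compton and Valiant (2025). Compton and Schramm (2026) study adaptive slope estimation with symmetric log-concave errors, a restriction not imposed here.

Section 2 sets out the model and Section 3 constructs the policy. Section 4 contains the main results, and Section 5 concludes. Proofs are in the Appendix, with those of the auxiliary lemmas in the Supplementary Material.

**Notation.** I write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $\|\cdot\|$ for the Euclidean norm, and $|I|$ for the length of an interval. A random vector $X$ has law $P_X$, mean $\mu_X$ and covariance matrix $\Sigma_X$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the quantities $(K,d)$ introduced below, unless stated otherwise. They depend on the number of bidders only when a subscript $n$ appears. Throughout, $L\ge8$ and $\lambda:=\log(L)/\sqrt L$.

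## 2. Framework

### 2.1 Auction model and expected revenue

There are $n\ge2$ bidders with i.i.d. private values drawn from $F_V$, and $W$ is the second-highest value. Under a reserve price $r\ge0$, the object sells for $W\vee r$ if the highest value is at least $r$. Otherwise, the seller keeps it and obtains her valuation $c$.

Let $G(r):=\mathbb P(W<r)$, $p(t):=nt^{n-1}-(n-1)t^n$ and $\phi(y):=p^{-1}(y)^n$ on $[0,1]$. By the order-statistic identity used in Athey and Haile (2002), the probability of no sale is $\Phi(r):=\phi[G(r)]$. Expected revenue is therefore

$$
\pi(r,c):=\mathbb E(W\vee r)-(r-c)\,\Phi(r).\tag{2}
$$

This agrees with Zincenko's formula when $F_V$ is continuous. Define

$$
\pi_{\max}(c):=\sup_{r\ge0}\pi(r,c),\qquad \mathcal C(r,c):=\pi_{\max}(c)-\pi(r,c).
$$

As a supremum of affine functions, $\pi_{\max}$ is convex on $\mathbb R$ with slopes in $[0,1]$. For bounded values and $c\ge0$, the supremum is attained: reserve prices below $c$ are dominated by $c$, and $\pi(\cdot,c)$ is upper semicontinuous on $[c,\infty)$ and eventually constant.

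### 2.2 Data and heterogeneous objects

The seller knows $n$ and observes $L$ independent copies of $(X,\tilde W)$, where $\tilde W=e^{X^\top\beta}W$ and $X\in\mathbb R^d$ is independent of $W$. Write $Y:=\log\tilde W$ and $U:=\log W$, and fix $K\ge1$.

**Assumption 1.**

1. $\|X\|\le K$, and the eigenvalues of $\Sigma_X$ are at least $1/K$.
2. Private values lie in $(0,K]$, and $\operatorname{var}(U)\le K$.
3. $\pi_{\max}(1)\ge1+1/K$.

**Assumption 2.** At least one of the following holds.

- (a) $U$ has a density that is $K$-Lipschitz on $\mathbb R$.
- (b) On some ball of radius $1/K$, $P_X$ is at least $1/K$ times Lebesgue measure.

Assumption 1.3 says that selling is profitable even at the highest seller's valuation. Assumption 2(a) holds for some $K$ in Zincenko's model whenever $n\ge3$ or the support of values starts at zero. Assumption 2(b) places no restriction on $F_V$.

An object to be priced has covariates $x$ and seller's valuation $v_s$, with homogenized valuation $c:=v_se^{-x^\top\beta}$. A policy is a data-dependent map $\hat R(x,v_s)$. Its regret, in homogenized units, is

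$$
\operatorname{Reg}(\hat R;x,c):=\mathbb E\,\mathcal C\big(e^{-x^\top\beta}\hat R(x,ce^{x^\top\beta}),\,c\big).
$$

A population of objects is any distribution $Q$ of $(x,c)$ on $\{\|x\|\le K\}\times[0,1]$, and $\mu$ is its second marginal. I write $\operatorname{Reg}(\hat R;Q):=\int\operatorname{Reg}(\hat R;x,c)\,dQ$.

## 3. Estimation of the reserve price policy

### 3.1 The plug-in policy

Given an estimate $b$ of $\beta$, proceed in three steps.

1. Set $\hat W_l:=\tilde W_le^{-X_l^\top b}$ and $\hat G(r):=L^{-1}\sum_l\mathbf 1(\hat W_l<r)$.
2. Obtain $\hat\pi$ by using this distribution in (2), and let $\hat r(c)$ be a measurably chosen maximizer of $\hat\pi(\cdot,c)$.
3. Set $\hat R_b(x,v_s):=e^{x^\top b}\,\hat r(v_se^{-x^\top b})$.

When $b$ is the OLS slope $\hat\beta$, taken as zero if undefined, $\hat\pi$ is the left-continuous version of Zincenko's estimator. It is nondecreasing between observations, so it is maximized at some $\hat W_l$ or by withholding the object. Each candidate gives an affine function of $c$. Given $b$, the whole policy is thus obtained from the upper envelope of $L+1$ lines.

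### 3.2 A corrected homogenization step

Let $\hat P$ be the empirical law of $(X_l,Y_l)$. Let $\hat P_b$ be the empirical law of the $L^2$ points

$$
\big(X_l,\ Y_k+(X_l-X_k)^\top b\big),\qquad 1\le k,l\le L,
$$

which pair every covariate with every residual. Let $\mathcal A$ consist of the subsets of $\mathbb R^{d+1}$ defined by at most three strict or weak linear inequalities, and set

$$
\mathcal B:=\Big\{b:\ \sup_{A\in\mathcal A}\big|\hat P_b(A)^{1/2}-\hat P(A)^{1/2}\big|\le\lambda\Big\}.
$$

Define $\tilde\beta:=\hat\beta$ if $\hat\beta\in\mathcal B$ or $\mathcal B$ is empty. Otherwise, let $\tilde\beta$ be an element of $\mathcal B$ whose distance to $\hat\beta$ is within $1/L$ of the infimum. These conditions are semialgebraic, so a measurable choice exists.

Call $b$ an *eligible first stage* if $b=\tilde\beta$, or if $b=\hat\beta$ and Assumption 2(a) holds. Let $G^\circ(r):=L^{-1}\sum_l\mathbf 1(W_l<r)$ be the infeasible estimator based on the true $\beta$.

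**Lemma 1.** *Suppose Assumptions 1–2 hold and $b$ is eligible. Put $\delta:=b-\beta$, $m:=\lambda+\|\delta\|$ and $H:=4K\|\delta\|$. There is an event $\Omega$, with $\mathbb P(\Omega^c)\lesssim1/L$ and $\mathbb E(\|\delta\|^2\mathbf 1_\Omega)\lesssim1/L$, on which:*

1. *For all $I=[u,u')$ with $|I|\le H$ and all $|t|\le H$,*
$$P_U(I)\lesssim m,\qquad|P_U(I+t)-P_U(I)|\lesssim m^{3/2}.$$
2. $\sup_{r\ge0}\big|\hat G(re^{-\mu_X^\top\delta})-G^\circ(r)\big|\lesssim m^{3/2}$.

The second part says that homogenization only rescales the empirical distribution, up to an error of order $L^{-3/4}$ times logarithms. Classical expansions of this kind require a continuous error density (Koul, 2002). Under Assumption 2(b), no density is needed.

## 4. Regret bounds

### 4.1 A single object

The regret for one object is governed by the second difference

$$
\Delta_\ell(c):=\pi_{\max}(c+\ell)-2\pi_{\max}(c)+\pi_{\max}(c-\ell).
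$$

**Theorem 1.** *Suppose Assumptions 1–2 hold and $b$ is eligible. For all $\|x\|\le K$, $c\in[0,1]$ and $\ell\in(0,1]$,*

$$
\operatorname{Reg}(\hat R_b;x,c)\ \lesssim\ \Delta_\ell(c)+\frac1{L\ell}+\lambda^{3/2}.
$$

The policy does not depend on $\ell$, and the constant does not depend on $n$. Since convex functions are twice differentiable almost everywhere, taking $\ell=L^{-1/3}$ gives the rate $L^{-2/3}$ for every admissible $F_V$ at almost every $c$.

### 4.2 A population of objects

The main result identifies (1) as the minimax regret.

**Theorem 2.**

1. *If Assumptions 1–2 hold and $b$ is eligible, then $\operatorname{Reg}(\hat R_b;Q)\lesssim\mathcal E_L(\mu)$ for every $Q$.*
2. *For each $n$ there are $K_n,\epsilon_n>0$ with the following property. For every $L$, $P_X$, $\beta$, $Q$ and policy $\hat R$, there is an $F_V$ satisfying Assumptions 1.2, 1.3 and 2(a) with $K=K_n$ such that*
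$$\operatorname{Reg}(\hat R;Q)\ge\epsilon_n\,\mathcal E_L(\mu).$$
*This $F_V$ has a positive Lipschitz density on its support and a strictly increasing virtual value.*

The policy in the second part may depend on $\beta$ and $Q$. Thus, knowing the slopes, the population, and that $F_V$ is smooth and regular improves minimax regret by at most a constant factor.

The next proposition evaluates the rate. In parts 2–4, constants may depend on $\mu$.

**Proposition 1.**

1. *For every $\mu$, $L^{-2/3}\le\mathcal E_L(\mu)\le8L^{-1/2}$.*
2. *$\mathcal E_L(\mu)=o(L^{-1/2})$ if and only if $\mu$ has no atoms.*
3. *$\mathcal E_L(\mu)=O(L^{-2/3})$ if and only if $\mu$ has a density in $\mathcal L^{3/2}$.*
4. *If $\mu[c-t,c+t]\asymp t^\alpha$ uniformly over $c$ in the support and $0<t\le1$, then $\mathcal E_L(\mu)\asymp L^{-(1+\alpha)/(2+\alpha)}$.*
5. *If $\mu$ is uniform on an interval of length $\eta$, then $\mathcal E_L(\mu)\asymp L^{-1/2}\wedge(\eta L^2)^{-1/3}$, uniformly in $\eta$.*

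Two natural specifications lie at opposite extremes. If $v_s$ is proportional to $e^{x^\top\beta}$, then $\mu$ is a point mass and the rate is $L^{-1/2}$. If $v_s>0$ is common to all objects and $x^\top\beta$ has a bounded density, the rate is $L^{-2/3}$. By part 5, heterogeneity starts to help once its spread exceeds $L^{-1/2}$.

### 4.3 The role of the correction and of profitability

**Proposition 2.**

1. *There is a fixed model satisfying Assumptions 1 and 2(b), with $\mu$ uniform, in which $\operatorname{Reg}(\hat R_{\hat\beta};Q)\gtrsim_nL^{-1/2}$ for all large $L$, whereas $\operatorname{Reg}(\hat R_{\tilde\beta};Q)\lesssim L^{-2/3}$.*
2. *Over all value distributions on $[1/2,6]$, the minimax regret is $\gtrsim L^{-1/2}$ for every $\mu$ on $[1/2,1]$. Hence Assumption 1.3 cannot be dropped.*

The second part reflects a limitation of payment data: a high value appears in the sample only when two bidders in the same auction have high values.

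## 5. Concluding remarks

The difficulty of learning reserve prices from transaction payments is determined by the dispersion of the seller's homogenized valuation. With continuous covariates, smoothness and regularity of private values do not affect the minimax rate, provided the homogenization step is corrected.

Some questions remain. The corrected first stage is a theoretical construction, and I have not shown that it is practical to compute. The results do not cover models that violate both parts of Assumption 2. Finally, the constants are not sharp, and the one in the lower bound depends on $n$.

## Appendix: Proofs

Let $P$ be the law of $(X,Y)$, and let $P_b$ be the law of $(X_1,Y_2+(X_1-X_2)^\top b)$ for two independent draws. Note that $P_\beta=P$. Functions of $W$ are viewed as functions of $(X,Y)$, and $b$ is held fixed in integrals under $P$.

I use two standard facts.

**(F1)** If $\mathcal A$ has growth function $S_{\mathcal A}$, then
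$$\mathbb P\Big(\sup_{A\in\mathcal A}|\hat P(A)^{1/2}-P(A)^{1/2}|>\epsilon\Big)\le8S_{\mathcal A}(2L)e^{-L\epsilon^2/4}.$$
This follows from the two relative deviation inequalities in Boucheron, Bousquet and Lugosi (2005, Theorem 5.1).

**(F2)** For a pointwise measurable VC-subgraph class with envelope $F$,
$$\mathbb E\sup_f|\sqrt L(\hat P-P)f|^4\le C\,\mathbb E(\hat PF^2)^2,$$
where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Put $\kappa:=1/(32K^4)$ and $\mathcal D:=\{r\ge0:G(r)\le1-2\kappa\}\subseteq[0,K]$.

### A.1 Auxiliary lemmas

The first lemma collects properties of $\phi$ that hold uniformly in $n$.

**Lemma A.1.** *For $0<y<1$,*
$$
0\le\phi'(y)\le(1-y)^{-1/2},\qquad0\le y\phi''(y)\le\frac{2\phi'(y)}{1-y},\qquad y-\phi(y)\ge\frac{y\sqrt{1-y}}2.
$$
*Consequently, $|\phi(y')-\phi(y)|\le2|y'-y|^{1/2}$ on $[0,1]$, and for $y,y'\in[0,1-\kappa]$,*
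$$
|\phi(y')-\phi(y)-\phi'(y)(y'-y)|\lesssim(\sqrt{y'}-\sqrt y)^2.\tag{A.1}
$$

The next two lemmas describe the set $\mathcal B$.

**Lemma A.2.** *With probability $1-O(1/L)$,*
$$\sup_{A\in\mathcal A}|\hat P(A)^{1/2}-P(A)^{1/2}|\le\lambda/3.\tag{A.2}$$
*On this event, $\beta\in\mathcal B$ and every $b\in\mathcal B$ satisfies*
$$\sup_{A\in\mathcal A}|P_b(A)^{1/2}-P(A)^{1/2}|\le2\lambda.\tag{A.3}$$

**Lemma A.3.** *Under Assumptions 1.1 and 2(b), suppose $b$ satisfies (A.3). Then $P_U(I)\lesssim\lambda$ and $|P_U(I+t)-P_U(I)|\lesssim\lambda^{3/2}$ whenever $I=[u,u')$ and $|I|\vee|t|\le4K\|b-\beta\|$.*

For the last lemma, fix $c\in[0,1]$ and $r_0\in\mathcal D$. For $r\in\mathcal D$, define
$$
f_r(w):=w\vee r-(r-c)\phi'[G(r)]\mathbf 1(w<r),\qquad
\varrho(r):=|\Phi(r)-\Phi(r_0)|+\Big|\int_{r_0}^rG\Big|.
$$

**Lemma A.4.** *Under Assumption 1.2, for each $\ell\in(0,1]$ there is a random variable $M$ with $\mathbb EM^4\lesssim1$ such that*
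$$
|(\hat P-P)(f_r-f_{r_0})|\le\frac M{L\ell}\big[1+L\ell^2\varrho(r)\big]^{3/4}\qquad\text{for all }r\in\mathcal D.
$$

### A.2 Proofs of the results in the main text

#### Proof of Lemma 1

Let $\Omega$ be the event that (A.2) holds and the sample covariance matrix $\hat\Sigma_X$ has eigenvalues at least $1/(2K)$. Lemma A.2 and Hoeffding's inequality give $\mathbb P(\Omega^c)\lesssim1/L$.

Given the covariates, the mean squared error of $\hat\beta$ is $\operatorname{var}(U)\operatorname{tr}(\hat\Sigma_X^{-1})/L$. On $\Omega$ we have $\beta\in\mathcal B$, so $\|\tilde\beta-\beta\|\le2\|\hat\beta-\beta\|+1/L$. This proves the moment bound.

**1.** Under Assumption 2(a), the density of $U$ is bounded, so the two quantities are $O(H)$ and $O(H^2\wedge1)$. Under Assumption 2(b), apply Lemmas A.2 and A.3.

**2.** We may assume $\delta\ne0$. For $0\le s\le H$ and any $u$,
$$
\int_0^HP_U[u+t,u+t+s)\,dt=\int_0^sP_U[u+t,u+t+H)\,dt.
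$$
Part 1 therefore gives
$$
P_U[u,u+s)=\frac sHP_U[u,u+H)+O(m^{3/2}).\tag{A.4}
$$
Let $Z:=(X-\mu_X)^\top\delta$, which has mean zero and satisfies $|Z|\le H/2$. With $u=\log r$, the difference to be bounded is $\hat P(A^+)-\hat P(A^-)$, where
$$
A^+:=\{u\le U<u+Z\},\qquad A^-:=\{u+Z\le U<u\}.
$$
Both sets belong to $\mathcal A$ and have probability $O(m)$. Hence (A.2) gives
$$|(\hat P-P)(A^\pm)|\lesssim\lambda\sqrt m+\lambda^2\lesssim m^{3/2}.$$
Now apply (A.4) from the point $u-H/2$, with $s=H/2+Z$ and with $s=H/2$. Since $Z$ is centered and independent of $U$, this gives $P(A^+)-P(A^-)=O(m^{3/2})$. ∎

#### Proof of Theorem 1

Regret never exceeds $K$. By Lemma 1 and Markov's inequality, we may assume that $L$ is large and work on $\Omega\cap\{m\le m_0\}$ for a small constant $m_0$. The complement contributes $O(1/L)$.

Put $t:=(x-\mu_X)^\top\delta$, $c':=ce^{-t}$ and $\check G(r):=\hat G(re^{-\mu_X^\top\delta})$. Let $\check\pi$ be the revenue function associated with $\check G$. Formula (2) is homogeneous of degree one in $(W,r,c)$. Thus the chosen reserve price, in true homogenized units, is $e^t\check r$, where $\check r$ maximizes $\check\pi(\cdot,c')$.

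Let $r_0$ maximize $\pi(\cdot,c)$, and abbreviate $\mathcal C(r):=\mathcal C(r,c)$.

*Step 1: expansion.* By Lemma 1 and (A.2), $\sup|\check G-G|\lesssim m$. Lemma A.1 then gives $\sup_r|\check\pi(r,c')-\pi(r,c)|\lesssim\sqrt m$, so $\mathcal C(\check r)\le1/(2K)$.

Since the slopes of $\pi_{\max}$ are at most one, Assumption 1.3 gives $\pi_{\max}(c)-c\ge1/K$. Moreover,
$$
\pi(r,c)-c\le K[1-\Phi(r)]\le2K\sqrt{1-G(r)}.
$$
Hence $r_0,\check r\in\mathcal D$. Combining Lemma 1.2, (A.1) and (A.2), we obtain, uniformly on $\mathcal D$,
$$
\check\pi(r,c')=\pi(r,c)+(\hat P-P)f_r+(c'-c)\Phi(r)+O(m^{3/2}).\tag{A.5}
$$

*Step 2: near ties.* For either choice of sign,
$$
\pi_{\max}(c+\ell)+\pi_{\max}(c-\ell)\ge\pi(r,c\pm\ell)+\pi(r_0,c\mp\ell).
$$
Since $\pi(r,\cdot)$ is affine with slope $\Phi(r)$, this yields
$$
\ell\,|\Phi(r)-\Phi(r_0)|\le\mathcal C(r)+\Delta_\ell(c).\tag{A.6}
$$
For $r<r'$ in $\mathcal D$,
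$$
\begin{aligned}
\pi(r',c)-\pi(r,c)&=\int_r^{r'}G-(r'-r)\Phi(r)-(r'-c)[\Phi(r')-\Phi(r)]\\
&\ge\int_r^{r'}(G-\Phi)-K[\Phi(r')-\Phi(r)].
\end{aligned}
$$
By Lemma A.1, $G-\Phi\gtrsim G$ on $\mathcal D$. Taking one of the two points to be $r_0$ and using (A.6), we get
$$
\varrho(r)\lesssim\mathcal C(r)+|\Phi(r)-\Phi(r_0)|\lesssim[\mathcal C(r)+\Delta_\ell(c)]/\ell.\tag{A.7}
$$

*Step 3: regret of $\check r$.* Put $\varepsilon:=1/(L\ell)$ and $S:=\mathcal C(\check r)+\Delta_\ell(c)+\varepsilon$. By (A.7), $1+L\ell^2\varrho(\check r)\lesssim S/\varepsilon$. By (A.6),
$$|\Phi(\check r)-\Phi(r_0)|\le1\wedge(S/\ell)\le\sqrt{S/\ell}.$$
Insert (A.5) into $\check\pi(\check r,c')\ge\check\pi(r_0,c')$. Lemma A.4 and $|c'-c|\lesssim\|\delta\|$ give
$$
S\lesssim M\varepsilon^{1/4}S^{3/4}+\|\delta\|\sqrt{S/\ell}+\Delta_\ell(c)+\varepsilon+m^{3/2}.
$$
By Young's inequality,
$$
\mathcal C(\check r)\lesssim(1+M^4+L\|\delta\|^2)\,\varepsilon+\Delta_\ell(c)+m^{3/2}.\tag{A.8}
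$$

*Step 4: rescaling.* I claim that, for $r\in\mathcal D$,
$$
|\pi(re^t,c)+\pi(re^{-t},c)-2\pi(r,c)|\lesssim m^{3/2}.\tag{A.9}
$$
It suffices to consider $r,t>0$. Note that $t\le H$, and let $\eta\asymp m^{3/2}$ be the second bound in Lemma 1.1.

If $q=P_U[u-t,u)$, successive intervals of length $t$ to the left of $u$ have masses at least $q,\,q-\eta,\,q-2\eta,\dots$. Hence
$$
\mathbb P(U<u)\ge\sum_{j\ge0}(q-j\eta)_+\ge q^2/(2\eta),
$$
a discrete form of Glaeser's inequality. With $y:=G(r)$ and $y_\pm:=G(re^{\pm t})$, it follows that
$$(\sqrt{y_\pm}-\sqrt y)^2\le2\eta.$$
Also $|y_\pm-y|\lesssim m$, so $y_\pm\le1-\kappa$. Then (A.1) gives
$$
\pi(re^{\pm t},c)-\pi(r,c)=\pm rt\,[y-\phi(y)]-(r-c)\phi'(y)(y_\pm-y)+O(m^{3/2}).
$$
Adding these two equations and using $|y_++y_--2y|\le\eta$ proves (A.9).

Since $\mathcal C(\check re^{-t})\ge0$, (A.9) implies $\mathcal C(\check re^t)\le2\mathcal C(\check r)+O(m^{3/2})$. Take expectations using (A.8) and Lemmas 1 and A.4. ∎

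#### Proof of Theorem 2

**1.** Let $\nu$ be the second derivative measure of $\pi_{\max}$. It has mass at most one, and $\Delta_\ell(c)\le\ell\,\nu(c-\ell,c+\ell)$.

Let $\ell(c)$ be the largest $\ell\le2L^{-1/3}$ such that $\ell^2\nu(c-\ell,c+\ell)\le72/L$. This function is bounded away from zero. It is also 1-Lipschitz: if $\ell>|c-c'|$ is feasible at $c$, then $\ell-|c-c'|$ is feasible at $c'$. Theorem 1 gives
$$
\operatorname{Reg}(\hat R_b;x,c)\lesssim\frac1{L\ell(c)}+\lambda^{3/2}\lesssim\frac1{L\ell(c)}.
$$
It remains to show that $\int_0^1\ell^{-3}\le L$.

Let $B:=\{c\in[0,1]:\ell(c)<2L^{-1/3}\}$. Its complement contributes at most $L/8$. For $c\in B$, the closed interval $I_c:=[c-\ell(c),c+\ell(c)]$ satisfies $\ell(c)^2\nu(I_c)\ge72/L$.

Select points $c_1,c_2,\dots\in B$ successively. At each stage, among the points whose interval misses those already selected, choose one whose $\ell$ is within a factor of two of the infimum. The process terminates because the intervals are disjoint and their lengths are bounded below.

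For $c\in B$, let $I_{c_k}$ be the first selected interval that meets $I_c$. Then $\ell(c_k)\le2\ell(c)$ and $|c-c_k|\le3\ell(c)$. Therefore
$$
\int_B\ell^{-3}\le\sum_k\int_{\mathbb R}\Big[\frac{\ell(c_k)}2\vee\frac{|c-c_k|}3\Big]^{-3}dc
=\sum_k\frac{36}{\ell(c_k)^2}\le\frac L2\sum_k\nu(I_{c_k})\le\frac L2.
$$

**2.** The argument is an Assouad-type construction. Take any $\ell$ feasible in (1). Replace it by $\ell\wedge L^{-1/3}$, which increases the objective, and extend it to $[-1,2]$ by reflection. It remains 1-Lipschitz, and $\int_{-1}^2\ell^{-3}\le6L$.

*Step 1: a baseline distribution.* Define
$$
r_*(c):=3+\int_{-1}^c\frac{ds}{6L\ell(s)^3},\qquad c\in[-1,2].
$$
Then $r_*'\ge1/6$ and $r_*(2)\le4$. Put $\bar v:=2r_*(2)-2\le6$. Let $J_0:=r_*^{-1}$ on $[3,r_*(2)]$, extended continuously with slope two to $[0,\bar v]$.

The hazard rate with virtual value $J_0$ is $g_0(v):=1/[v-J_0(v)]$. It equals $1/(7-v)$ on $[0,3]$ and $1/(\bar v-v)$ on $[r_*(2),\bar v)$. In between, it takes values in $[1/5,1]$ and is Lipschitz with an absolute constant.

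*Step 2: perturbations.* Let $z(c):=\int_0^c\ell^{-1}$ and fix $\theta\in[0,1)$. Consider the blocks $I_k:=z^{-1}[k+\theta,k+\theta+1]$, $k\in\mathbb Z$, that meet $[0,1]$. They fit inside $[-1,2]$ because $\ell\le1$.

Since $|d\log\ell/dz|\le1$, the function $\ell$ varies by at most a factor $e$ on each block. Let $\ell_k$ be its value at the left endpoint, and write $B_k:=r_*(I_k)=[v_k,v_k+a_k]$. Then
$$
a_k\asymp\frac1{L\ell_k^2},\qquad a_k\le1,\qquad J_0'\asymp\frac{\ell_k}{a_k}\lesssim1\quad\text{on }B_k.
$$
Let $\psi(s):=s(1-s)(1-2s)$. For signs $\sigma_k\in\{-1,1\}$ and a small $\gamma>0$ depending only on $n$, put
$$
g_\sigma(v):=g_0(v)+\gamma\sum_k\sigma_k\ell_k\,\psi\Big(\frac{v-v_k}{a_k}\Big)\mathbf 1(v\in B_k),
\qquad F_\sigma(v):=1-e^{-\int_0^vg_\sigma}.
$$
The density $f_\sigma$ is constant on $[0,3]$ and on $[r_*(2),\bar v]$. On $[0,\bar v]$ it is Lipschitz and bounded away from zero, with absolute constants. Also $\pi(3,1)-1\ge2[1-F_\sigma(3)]=8/7$. Hence the required assumptions hold with some $K_n$.

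The virtual value $J_\sigma(v):=v-1/g_\sigma(v)$ satisfies
$$J_\sigma-J_0=\frac{g_\sigma-g_0}{g_0\,g_\sigma}.$$
On $B_k$, this difference has derivative $O(\gamma\ell_k/a_k)$. For small $\gamma$, therefore, $J_\sigma$ is strictly increasing and $J_\sigma'\asymp\ell_k/a_k$ on $B_k$.

Because $\int_0^1\psi=0$, flipping $\sigma_k$ changes $F_\sigma$ only on $B_k$. There it multiplies the payment density $n(n-1)F_\sigma^{n-2}(1-F_\sigma)f_\sigma$ by $1+O_n(\gamma\ell_k)$. The squared Hellinger distance per auction is thus $O_n(\gamma^2\ell_k^2a_k)=O_n(\gamma^2/L)$. For small $\gamma$, the two laws of the sample are within total variation distance $1/2$.

*Step 3: the cost of a wrong sign.* Call $c\in I_k$ *exposed* if $z(c)-k-\theta\in[1/40,1/20]$. Then
$$\frac{r_*(c)-v_k}{a_k}\in\Big[\frac{e^{-2}}{40},\frac{e^2}{20}\Big],$$
a compact subset of $(0,1/2)$ on which $\psi$ is bounded away from zero. Consequently,
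$$\sigma_k[J_\sigma(r)-c]\gtrsim\gamma\ell_k$$
on a neighborhood of $r_*(c)$ in $B_k$ whose radius is of order $\gamma a_k$. Differentiating (2) gives
$$
\partial_r\pi(r,c)=nF_\sigma(r)^{n-1}f_\sigma(r)\,[c-J_\sigma(r)].
$$
If $\sigma_k=1$, every $r\ge r_*(c)$ therefore loses at least a multiple of $\gamma^2a_k\ell_k\asymp_n1/[L\ell(c)]$. If $\sigma_k=-1$, so does every $r\le r_*(c)$.

Draw the signs independently and uniformly. By the total variation bound, for each $(x,c)$ with $c$ exposed, any policy chooses the costly side with probability at least $1/4$. Now draw $\theta$ uniformly, so that each $c$ is exposed with probability $1/40$. The resulting average of $\operatorname{Reg}(\hat R;Q)$ is $\gtrsim_n\int d\mu/(L\ell)$. Choosing $\ell$ to attain half the supremum in (1) completes the proof. ∎

#### Proof of Proposition 1

I first derive two general bounds. Let $\omega(t):=\sup_c\mu[c-t,c+t]$, and let $\ell$ be feasible.

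For $s\le1$, take a maximal $s$-separated subset of $\{\ell\le s\}$. Its points have disjoint neighborhoods in $[0,1]$, of length at least $s/2$, on which $\ell\le3s/2$. There are thus at most $7Ls^2$ points, and $\mu(\ell\le s)\le7Ls^2\omega(s)$. Since $\int\ell^{-1}d\mu=\int_0^\infty\mu(\ell\le s)s^{-2}ds$,
$$
\mathcal E_L(\mu)\le7t\,\omega(t)+\frac1{Lt}\qquad\text{for }0<t\le1.\tag{A.10}
$$
Conversely, suppose that at most $Lt^2$ intervals $[c_j-t,c_j+t]$ cover a set of $\mu$-mass $q$. Then $\ell(c):=t+\min_j|c-c_j|$ is feasible, so
$$
\mathcal E_L(\mu)\ge\frac q{2Lt}.\tag{A.11}
$$

**1.** Use $\ell\equiv L^{-1/3}$ for the lower bound, and $t=L^{-1/2}$ in (A.10) for the upper bound.

**2.** If $\mu$ has an atom, use (A.11) with $t=L^{-1/2}$. Otherwise $\omega(t)\to0$ as $t\to0$. Take $t=AL^{-1/2}$ in (A.10), let $L\to\infty$, and then let $A\to\infty$.

**3.** Hölder's inequality gives $\mathcal E_L(\mu)\le\|d\mu/dc\|_{3/2}L^{-2/3}$. Conversely, if $g$ is positive and Lipschitz with $\|g\|_3=1$, then $L^{-1/3}/g$ is feasible for large $L$. Hence $\int g\,d\mu\le\liminf L^{2/3}\mathcal E_L(\mu)$. If the right-hand side is finite, duality gives a density in $\mathcal L^{3/2}$.

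**4.** The support can be covered by $O(t^{-\alpha})$ intervals of radius $t$. Apply (A.10) and (A.11) with $t$ a large multiple of $L^{-1/(2+\alpha)}$.

**5.** The upper bound follows from part 1 and Hölder's inequality. For the lower bound, use (A.11) with $t=L^{-1/2}\vee(\eta/L)^{1/3}$. ∎

#### Proof of Proposition 2

**1.** Let $d=1$, $\beta=0$, and let $X$ be uniform on $[-1,1]$. Let values equal $1/2$ or $2$ with equal probability, and let $Q$ be uniform on $[-1,1]\times[1/2,1]$.

Revenue is nondecreasing on $[0,2]$, has slope $n2^{-n}$ on $(1/2,2]$, and drops by at least $3/4$ after $2$. Hence $\mathcal C(r,c)\gtrsim_n|\log(r/2)|\wedge1$.

Suppose $|\hat\beta|\le0.1$ and put $c':=ce^{-x\hat\beta}$. Under $Q$, the pair $(x,c')$ has density bounded below on $[-1,1]\times[0.6,0.9]$. For each $c'$,
$$
\int_{-1}^1\Big(\big|x\hat\beta+\log[\hat r(c')/2]\big|\wedge1\Big)dx\gtrsim|\hat\beta|,
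$$
whatever the value of $\hat r(c')$. Since $\sqrt L\hat\beta$ has a nondegenerate normal limit, the lower bound follows. The upper bound follows from Theorem 2 and Proposition 1.

**2.** Let each value equal $v$ with probability $1/(n\sqrt L)$ and $1/2$ otherwise, where $v\in\{2,6\}$. With probability at least $1/2$, all homogenized payments equal $1/2$, and on this event the two models generate the same data.

In a new auction, exactly one bidder has a high value with probability $q\ge1/(e\sqrt L)$. A reserve price above $2$ loses at least $q$ when $v=2$. A reserve price of at most $2$ loses at least $4q$ when $v=6$. The regret averaged over the two models is therefore at least $q/4$. ∎

## Supplementary Material: Proofs of Auxiliary Lemmas

#### Proof of Lemma A.1

Put $t:=p^{-1}(y)$ and $z:=(n-1)(1-t)$, so that $y=t^{n-1}(1+z)$. A union bound over pairs of bidders gives $1-y\le\binom n2(1-t)^2\le z^2$. Direct calculation yields
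$$
\phi'(y)=\frac tz,\qquad\frac{y\phi''(y)}{\phi'(y)}=\frac{n-1}n\cdot\frac{1+z}{z^2},\qquad y-\phi(y)\ge\frac{yz}{1+z}.
$$
The three inequalities follow, and integrating the first gives the Hölder bound.

For (A.1), suppose first that $0<y/2\le y'\le2y$. Taylor's theorem bounds the remainder by $O((y'-y)^2/y)$, which suffices. In all other cases $|y'-y|\le6(\sqrt{y'}-\sqrt y)^2$, and boundedness of $\phi'$ suffices. ∎

#### Proof of Lemma A.2

The class $\mathcal A$ has a polynomial growth function, so (A.2) follows from (F1).

For $A\in\mathcal A$, let $E$ be the set of pairs of observations with $(x_1,y_2+(x_1-x_2)^\top b)\in A$. Every section of $E$, in either argument, belongs to $\mathcal A$.

The quantity $(\hat P\otimes\hat P)(E)^{1/2}$ is the $\mathcal L^2(\hat P)$ norm of the square root of the section's mass. By (A.2) and Minkowski's inequality, it is within $\lambda/3$ of $(\hat P\otimes P)(E)^{1/2}$. Repeating this in the other argument gives
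$$|\hat P_b(A)^{1/2}-P_b(A)^{1/2}|\le2\lambda/3\qquad\text{for all }A\text{ and }b.$$
Both conclusions follow from the triangle inequality and $P_\beta=P$. ∎

#### Proof of Lemma A.3

We may assume $h:=\|b-\beta\|>0$. Put $H:=4Kh$, $T_i:=(X_i-\mu_X)^\top(b-\beta)/h$ and $D:=T_1-T_2$, with $X_1$, $X_2$ and $U$ independent. Then $|T_i|,|D|\le2K$ and $\sigma_T^2:=\operatorname{var}(T_1)\ge1/K$.

For an interval $I$, let $\omega_I:=\sup_tP_U(I+t)$. Apply (A.3) to the slab $\{y-x^\top\beta\in I\}$ and to its intersections with the half-spaces $\{T>s\}$. Since $T_1=\int_{-2K}^{2K}\mathbf 1(T_1>s)\,ds-2K$ and $\mathbb ET_1=0$, we obtain
$$
|\mathbb P(U+hD\in I)-P_U(I)|+\big|\mathbb E[T_1\mathbf 1(U+hD\in I)]\big|\lesssim\lambda\sqrt{\omega_I}.\tag{S.1}
$$

*Step 1: short intervals have small mass.* Let $k(z):=\mathbb E[T_1\mathbf 1(D\ge z)]$. This is the covariance of $T_1$ with a nondecreasing function of $T_1$, so $k\ge0$. It vanishes outside $[-2K,2K]$ and integrates to $\mathbb E(T_1D)=\sigma_T^2$.

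Let $D'$ be independent of $U$, with density $k/\sigma_T^2$. Then $U+hD'$ has density $N/(h\sigma_T^2)$, where
$$N(u):=\mathbb E[T_1\mathbf 1(U+hD\ge u)].$$
Applied to half-lines, (S.1) gives $\sup N\lesssim\lambda$. Since $|hD'|\le H/2$, for $|I|\le H$ we have
$$
P_U(I)\le\frac{2H\sup N}{h\sigma_T^2}\lesssim\lambda.
$$

*Step 2: a smoothed law is almost shift invariant.* For a finite signed measure $\xi$, let $\|\xi\|_*:=\sup|\xi(I)|$ over intervals $I=[u,u')$ with $|I|\le H$. Then $\|\xi*\zeta\|_*\le\|\xi\|_*\|\zeta\|_1$, where $\|\cdot\|_1$ is the total variation norm.

Let $\chi$ and $\chi'$ be the laws of $hD$ and $hD'$. Fix $|t|\le H$ and set $\xi(I):=P_U(I+t)-P_U(I)$.

By Step 1, the right-hand side of (S.1) is $O(\lambda^{3/2})$ when $|I|\le H$. Thus $\|P_U-P_U*\chi\|_*\lesssim\lambda^{3/2}$ and $\sup_u|N(u+t)-N(u)|\lesssim\lambda^{3/2}$. It follows that
$$
\|\xi-\xi*\chi\|_*\lesssim\lambda^{3/2},\qquad\|\xi*\chi'\|_*\lesssim\lambda^{3/2}.\tag{S.2}
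$$

*Step 3: removing the smoothing.* This step is in the spirit of strong converse inequalities in approximation theory (Totik, 1994).

By Assumption 2(b), the law of $X_1-X_2$ dominates a fixed multiple of Lebesgue measure on the ball of radius $1/K$ about zero. Hence the law of $D$ dominates $\epsilon$ times the uniform law on $[-\epsilon,\epsilon]$, for some $\epsilon>0$ depending only on $(K,d)$.

A sum of $j$ independent copies of $D$ therefore contains a binomial$(j,\epsilon)$ number of independent uniform summands. A sum of $i\ge1$ such uniforms has a unimodal density bounded by $O(i^{-1/2})$. Shifting it by at most $2K$ changes its law by $O(i^{-1/2})$ in total variation. Consequently, for some $j$ depending only on $(K,d)$,
$$\|\chi^{*j}-\chi'*\chi^{*j}\|_1\le1/2.$$
Now write
$$
\xi=(\xi-\xi*\chi^{*j})+\xi*\chi'*\chi^{*j}+\xi*(\chi^{*j}-\chi'*\chi^{*j}).
$$
Telescoping the first term and using (S.2) gives $\|\xi\|_*\le O(\lambda^{3/2})+\|\xi\|_*/2$. Since $\|\xi\|_*$ is finite, the result follows. ∎

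#### Proof of Lemma A.4

Write $f_r=f_r^1-f_r^2+cf_r^3$, where
$$f_r^1(w):=w\vee r,\qquad f_r^3(w):=\phi'[G(r)]\mathbf 1(w<r),\qquad f_r^2:=rf_r^3.$$
Each family is bounded on $\mathcal D$, and is nondecreasing and left-continuous in $r$. By Lemma A.1, $[y\phi'(y)]'\lesssim\phi'(y)$ for $y\le1-\kappa$. Hence, for $r<r'$ in $\mathcal D$,
$$
P(f_{r'}^1-f_r^1)=\int_r^{r'}G,\qquad P(f_{r'}^3-f_r^3)\lesssim\Phi(r')-\Phi(r),
$$
and
$$
P(f_{r'}^2-f_r^2)\lesssim\Phi(r')-\Phi(r)+(r'-r)G(r).
$$
Thus $P|f_r^i-f_{r_0}^i|\lesssim\varrho(r)$ for each $i$.

The class $\{f_r^i-f_{r_0}^i:r\in\mathcal D,\ \varrho(r)\le s\}$ has nested subgraphs, so it is VC-subgraph. By monotonicity, it has a bounded envelope $F$ with $PF\lesssim s$. For $s\ge1/L$, (F2) gives
$$
\mathbb E\sup_{\varrho(r)\le s}|\sqrt L(\hat P-P)(f_r-f_{r_0})|^4\lesssim s^2+s/L\lesssim s^2.
$$
Let $M$ be the smallest number for which the stated inequality holds. Applying the last bound with $s=2^j/(L\ell^2)$, $j\ge0$, and summing over dyadic shells gives $\mathbb EM^4\lesssim\sum_{j\ge0}4^j8^{-j}\lesssim1$. ∎
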